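# How Much Annotator Confusion Can Deep Constrained Clustering Tolerate? A Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep constrained clustering (DCC) fits a softmax network to noisy same/different annotations and assigns each sample to its largest output. Its identifiability guarantees require scattered memberships and one confusion matrix shared by all samples. This work asks when the hard clusters are recovered without either assumption. Suppose that the annotator perceives each sample's own cluster with probability at least $a$, and any other single cluster with probability at most $b$. With class labels, $b<a$ suffices. We show that the critical level for the logistic DCC loss is $b=(1+o(1))a^4$ as $a\to0$. Under uniform confusion, our bound is attained exactly when a finite projective plane of the corresponding order exists. Volume maximization obeys the same fourth-power law up to a constant, and beyond it can have a unique solution that is almost entirely wrong. By contrast, the annotations determine the clusters up to the sharp level $b=(1+o(1))a^2$, which a different readout of the same network attains.

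## 1. Introduction

Asking whether two samples belong together is often easier than asking for their classes. DCC turns such answers into a classifier by matching inner products of softmax outputs to the annotations (Hsu et al., 2019). Nguyen, Ibrahim and Fu (2023) proved that this logistic loss identifies sufficiently scattered memberships. For annotators who confuse clusters, they added a learned confusion term and a volume regularizer, and proved that identifiability is restored.

Two issues remain. First, clustering accuracy depends only on the position of the largest output. The plain loss might therefore cluster perfectly even when its soft memberships are biased and non-unique. Second, some samples are harder to judge than others, and Nguyen et al. list the shared confusion matrix as a limitation of their model. This leads to our question: *which annotators can each criterion tolerate, if only the hard clusters matter?*

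**Contributions.** We allow the confusion to vary arbitrarily across samples, subject to the bounds $a$ and $b$ above. The answers are as follows.

| Requirement | Always holds if | Can fail, as $a\to0$, at |
|---|---|---|
| The annotations determine the clusters | $b\le a^2/(1+2a)$ | $b=(1+o(1))a^2$ |
| Plain minimizers connected to the truth are correct | $b<0.38\,a^3/(1+a)$, $a\le 3/4$ | $b=(2+o(1))a^3$ |
| All plain minimizers are correct | $b<a^4/(1+a)$ | $b=(1+o(1))a^4$ |
| Maximum-volume solutions are correct | $b<a^4/24$ | $b=(1+o(1))a^4$ |

Every exponent is sharp. The positive results need no anchor samples or scattering, and their conditions do not involve the number of clusters. We also give error bounds for approximate minimizers on seen and unseen data.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, $e_k$ for the unit vectors, and $J=\mathbf 1\mathbf 1^\top$. The indicator vector of a set $S$ is $\mathbf 1_S$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$.

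## 2. Background

**Problem Setting.** Sample $n\in[N]$ belongs to cluster $z_n\in[K]$, and no cluster is empty. The annotator's perception of the sample is a distribution $g_n\in\Delta_K$. Pairs $(i,j)$ are drawn uniformly from $[N]^2$ and annotated by
$$y_{ij}\sim{\sf Bernoulli}(P_{ij}),\qquad P=G^\top G,\qquad G=[g_1,\dots,g_N].$$
The model of Nguyen et al. (2023) is the case $g_n=Am_n$, with memberships $m_n$ and a shared confusion matrix $A$.

**Two DCC Criteria.** Let $F=[f_1,\dots,f_N]$ collect the network outputs, which we allow to be arbitrary points of $\Delta_K$. The expected loss is
$$\mathcal L(F,B)=-\frac1{N^2}\sum_{i,j}\Big[P_{ij}\log(f_i^\top Bf_j)+(1-P_{ij})\log(1-f_i^\top Bf_j)\Big].$$
It is minimized exactly when
$$F^\top BF=P.\tag{1}$$
A *plain solution* is an $F$ satisfying (1) with $B=I$. The `VolMaxDCC` criterion allows any $B\in[0,1]^{K\times K}$ and selects a solution of (1) with the largest $\det(FF^\top)$. We call this a *maximum-volume solution*, and assume ${\rm rank}(G)=K$ when discussing it, as Nguyen et al. do.

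We call $F$ *correct* if there is a permutation $\pi$ of $[K]$ such that each $f_n$ has its unique largest entry at $\pi(z_n)$. Clustering accuracy (ACC) is the fraction of samples labeled correctly by their largest output, under the best one-to-one matching of labels to clusters. Our upper bounds on ACC hold however ties are broken.

**Challenges.** If $O$ is orthogonal, $O\mathbf 1=\mathbf 1$ and $OG\ge0$, then $OG$ is a plain solution. When $K\ge3$ and $G$ is strictly positive and of full rank, these solutions form a continuum. Uniqueness theory for nonnegative factorization then gives no information. We must instead decide whether an admissible rotation can move the largest entries in a way that merges or splits clusters.

## 3. The Logistic DCC Loss: Tolerance and Its Limits

### 3.1. A Model of Sample-Dependent Confusion

**Assumption 3.1 ($(a,b)$-Annotator).** Let $0<b<a\le1$. For every sample $n$, we have $a_n:=[g_n]_{z_n}\ge a$ and $[g_n]_l\le b$ for all $l\ne z_n$.

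If this annotator supplied class labels, the expected cross-entropy would be minimized by $G$, which is correct for every $b<a$.

For pairs with $z_i\ne z_j$, separating the coordinate $z_j$ gives $P_{ij}\le ba_j+b$. By symmetry,
$$P_{ij}\le b\big(1+\min(a_i,a_j)\big)\qquad(z_i\ne z_j).\tag{2}$$
We first determine what any method can recover from pairs. Define the score
$$s_{ij}=\frac{P_{ij}}{1+\min(\sqrt{P_{ii}},\sqrt{P_{jj}})}.\tag{3}$$

**Theorem 3.2 (Square Law).**

(i) *If $b\le a^2/(1+2a)$, then $z_i=z_j$ if and only if $s_{ij}>b$.*

(ii) *Let $a\le1/3$, $m=\lfloor1/a\rfloor$ and $b=1/(m(m-1))$. There are two $(a,b)$-annotators with the same $P$ and different partitions of the samples into clusters.*

The proof is in Appendix A. By (1), the scores can be computed from any solution of either criterion. Thresholding them therefore has asymptotically optimal tolerance. The usual readout by the largest output does much worse.

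### 3.2. Performance Analysis

**The Fourth-Power Law.** We begin with an elementary observation. Its inequalities appear in Lemma B.2 of Nguyen et al. (2023), where they are applied to approximate anchors.

**Lemma 3.3.** *If the outputs on a set of samples meeting every cluster are not correct, then some $i,j$ in the set with $z_i\ne z_j$ satisfy*
$$f_i^\top f_j\ \ge\ \|f_i\|_\infty\|f_j\|_\infty\ \ge\ \|f_i\|^2\|f_j\|^2.$$

*Proof.* For each cluster, collect the coordinates at which one of its outputs is maximal. If these $K$ nonempty subsets of $[K]$ are disjoint, they are singletons and the outputs are correct. Otherwise two outputs from different clusters share a maximizing coordinate, which gives the first inequality. The second follows from $\|f\|^2\le\|f\|_\infty$ on $\Delta_K$. ∎

This two-sample bound turns out to give the exact asymptotic tolerance.

**Theorem 3.4 (Fourth-Power Law).**

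(i) *If $b<a^4/(1+a)$, every plain solution is correct.*

(ii) *For every $\delta>0$ and all sufficiently small $a$, some $(a,(1+\delta)a^4)$-annotator with equal cluster sizes has a strictly positive plain solution with ${\rm ACC}\le4a^2$.*

The proof is in Appendix B. Taking $b=1-a$ in (i) shows that an annotator with accuracy at least $0.79$ on every sample is tolerated, however the errors are distributed.

**Uniform Confusion and Projective Planes.** The failure in (ii) already occurs for the simplest annotator,
$$g_n=A_\rho e_{z_n},\qquad A_\rho=\rho I+(1-\rho)J/K,\qquad0<\rho<1.$$
For $K\ge4$, let $q$ be the positive real root of $q^2+q+1=K$, and set
$$\rho_K=\frac{\sqrt q}{q+1}=(1+o(1))K^{-1/4}.$$
A projective plane of integer order $q\ge2$ is equivalent to a $K\times K$ zero-one matrix $\Gamma$ with $\Gamma^\top\Gamma=\Gamma\Gamma^\top=qI+J$. Its rows are called points and its columns lines. Such planes exist for all prime powers $q$.

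**Theorem 3.5 (Uniform Confusion).**

(i) *If $\rho>\rho_K$, every plain solution is correct.*

(ii) *If $\rho=\rho_K$, an incorrect plain solution exists if and only if $q$ is an integer and a projective plane of order $q$ exists.*

(iii) *If such a plane exists and $\rho<\rho_K$, some strictly positive plain solution sends $q^2$ of the clusters, without ties, to at most $2q$ labels.*

(iv) *Fix $\delta\in(0,1)$ and let $K\to\infty$ through all integers. If $\rho\le(1-\delta)K^{-1/4}$ and the clusters have equal sizes, some plain solution has ${\rm ACC}=o(1)$.*

The proof is also in Appendix B. The accuracy of the worst minimizer thus drops from one to nearly zero at $\rho\sim K^{-1/4}$. For $K=10$, $100$ and $1000$, annotator accuracies of $0.51$, $0.31$ and $0.18$ suffice for perfect clustering. For $K=157$, deciding the boundary case is equivalent to deciding whether a plane of order 12 exists.

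**Solutions Connected to the Truth.** The matrix $G$ is always a correct plain solution. One may ask whether the outputs can move from $G$ to an incorrect solution without raising the loss. This has a different exponent.

**Theorem 3.6 (Cube Law).**

(i) *If $a\le3/4$ and $b<2a^3/(3\sqrt3(1+a))$, every continuous path of plain solutions starting at $G$ remains correct.*

(ii) *For every $\delta>0$ and all sufficiently small $a$, some $(a,(2+\delta)a^3)$-annotator has such a path that ends by merging two clusters.*

The proof is in Appendix C, and the example is again uniform confusion. For $K^{-1/3}\ll\rho\ll K^{-1/4}$, very poor global minimizers therefore exist, but every path from $G$ to them passes through higher loss.

**Finite Samples and Generalization.** Let $\mu$ be any distribution on samples, such as the empirical distribution or that of unseen data. Suppose that $g(x)$ and $z(x)$ satisfy Assumption 3.1 at every $x$. For a network $f$, let $\mathcal E$ be the excess of its expected plain loss over that of $g$, on pairs drawn independently from $\mu$. Set
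$$\sigma=\lambda_{\min}\big(\mathbb E_\mu\,gg^\top\big),\qquad D=\min\{\sqrt{K\mathcal E},\ \mathcal E/\sigma\},$$
omitting the second term if $\sigma=0$.

**Theorem 3.7 (Approximate Minimizers).**

(i) *Let $\gamma=a^4-b(1+a)>0$. If every cluster has probability greater than $36D/\gamma^2$, then $f$ is correct outside a set of probability at most $36D/\gamma^2$.*

(ii) *Let instead $\gamma=a^2/(1+2a)-b>0$. Outside a set of samples of probability at most $36D/\gamma^2$, two samples share a cluster if and only if their score (3), computed from $f$, exceeds $b+\gamma/2$.*

The proof is in Appendix D. Any excess-risk bound for training on finitely many pairs can be inserted, and the conversion to clustering error introduces no factor of $N$. Since $\mu$ may be non-atomic, the result does not rely on annotating a sample against itself.

## 4. Geometric Regularization under Sample-Dependent Confusion

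With hard memberships and a shared invertible confusion matrix, volume maximization is always correct (Nguyen et al., 2023, Theorem 4.1). In particular, it repairs every failure in Theorem 3.5. When the confusion may depend on the sample, its worst-case advantage disappears.

**Theorem 4.1 (Fourth-Power Law for `VolMaxDCC`).**

(i) *If ${\rm rank}(G)=K$ and $b<a^4/24$, every $F$ satisfying (1) for some $B\in[0,1]^{K\times K}$ is correct. In particular, every maximum-volume solution is correct.*

(ii) *For every $\delta>0$ and all sufficiently small $a$, there is an $(a,(1+\delta)a^4)$-annotator of rank $K$ whose maximum-volume solution is unique up to relabeling and has ${\rm ACC}\le4a^2$.*

The proof is in Appendix E. Part (i) needs a counting argument, because a general $B$ can hide the overlap detected by Lemma 3.3. For part (ii), we add clusters whose within-cluster variation forces the volume to select a projective-plane solution. No choice among optimal solutions avoids this failure, although the scores (3) of that same solution recover all clusters.

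## 5. Related Work

The closest work is Nguyen et al. (2023). Its soft-membership guarantees build on uniqueness results for symmetric and volume-regularized nonnegative factorization (Huang et al., 2014; Fu et al., 2015). Later work treats robustness under stronger scattering (Barbarino et al., 2025) and the behavior of maximum-volume factorization (Vu Thanh & Gillis, 2026). These results concern recovery of the factors, which are not identifiable in our setting.

For two classes, Bao et al. (2022) relate clustering error to pairwise error, and leave the multiclass theory open. Wu et al. (2021) correct a pairwise loss with a sample-independent transition matrix. Zhang and Chen (2025) cluster a learned embedding instead of using softmax labels. The gap between Theorems 3.2 and 3.4 gives a reason to prefer such similarity-based readouts under confusion. Recovery from separated similarities, as in Theorem 3.2(i), is a standard principle (Balcan et al., 2008).

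Projective planes are classical extremal objects for equidistant binary codes (Deza, 1973). Theorem 3.5(ii) has a similar form, but starts from real nonnegative matrices and derives their zero-one structure. We know of no earlier determination of the confusion tolerance of either DCC criterion.

## 6. Conclusion

We determined how much sample-dependent confusion the two DCC criteria tolerate. Pairwise annotations retain the clusters up to $b\sim a^2$. Reading them from the largest output is safe only up to order $a^4$, with or without volume maximization, and up to order $a^3$ for plain minimizers connected to the truth.

**Limitations.** The constants in Theorems 3.6 and 4.1 are not matched. The negative results are worst-case statements that use many clusters and unrestricted outputs, and a particular architecture or optimizer may avoid them. We analyze exact volume maximization among loss minimizers, rather than a fixed regularization weight. We report no experiments.

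## A. Proof of Theorem 3.2

**Part (i).** If $z_i\ne z_j$, then (2) and $\sqrt{P_{nn}}\ge a_n$ give $s_{ij}\le b$. If $z_i=z_j$, assume $t=a_i\le a_j$. Then $P_{ij}\ge t^2$ and $P_{ii}\le t^2+b\le2t^2$, so
$$s_{ij}\ge\frac{t^2}{1+\sqrt2\,t}\ge\frac{a^2}{1+\sqrt2\,a}>\frac{a^2}{1+2a}\ge b.\tag{4}$$

**Part (ii).** Fix $r\ge2$. Index the clusters by the disjoint union of $[r]$ and sets $S_0,\dots,S_r$, each of size $(m-1)^2$. Let $u_k=\mathbf 1_{S_k}/(m-1)$, a unit vector. Take the following samples.

- For $(k,l)\in[r]^2$, a sample in cluster $k$ with $g_{kl}=(e_k+u_l)/m$.
- For $k\in[r]$ and $j\in S_k$, a sample in cluster $j$ with $g_j=e_j/m+be_k+c\mathbf 1_{S_0}$, where $c=(1-1/m-b)/(m-1)^2\in[0,b]$.
- For $j\in S_0$, a sample in cluster $j$ with $g_j=e_j$.

These are probability vectors satisfying Assumption 3.1. The orthogonal matrix
$$O=I-\sum_{k=1}^r(e_k-u_k)(e_k-u_k)^\top$$
exchanges $e_k$ and $u_k$ for each $k\in[r]$, so $Og_{kl}=g_{lk}$. It fixes the remaining samples, which are orthogonal to every $e_k-u_k$.

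Hence $OG$ is an $(a,b)$-annotator with the same Gram matrix. It clusters the samples $(k,l)$ by $l$, whereas $G$ clusters them by $k$. ∎

## B. Proofs of Theorems 3.4 and 3.5

### B.1. Proof of Theorem 3.5

Under uniform confusion, (1) forces $\|f_i-f_j\|=0$ within a cluster. We therefore keep one column per cluster. Then $F^\top F=A_\rho^2$, so $O=FA_\rho^{-1}$ is orthogonal and $\mathbf 1^\top O=\mathbf 1^\top$. The plain solutions are exactly
$$F=\rho O+(1-\rho)J/K,\qquad O^\top O=I,\quad O\mathbf 1=\mathbf 1,\quad O_{jk}\ge-\epsilon,\tag{5}$$
where $\epsilon=(1-\rho)/(K\rho)$. In particular, $F$ is doubly stochastic and $FF^\top=F^\top F$. The columns of $F$ and $O$ have their maxima in the same positions.

The diagonal and off-diagonal entries of $A_\rho^2$ are
$$\kappa=\rho^2+\beta,\qquad\beta=(1-\rho^2)/K.$$
As $\rho$ grows, $\kappa$ increases and $\beta$ decreases. At $\rho=\rho_K$ we have $\kappa=1/(q+1)$ and $\beta=\kappa^2$.

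**Part (i).** Here $\beta<\kappa^2$, so Lemma 3.3 applies.

**Part (ii).** If a plane exists, $\Gamma/(q+1)$ is a plain solution. It has tied maxima and is not correct.

Conversely, let $F$ be incorrect. Since $\beta=\kappa^2$, equality holds throughout Lemma 3.3, and some entry $F_{jk}$ equals $\kappa$. For $l\ne k$, we have $\kappa F_{jl}\le f_k^\top f_l=\kappa^2$. Thus no entry of row $j$ exceeds $\kappa$. Moreover,
$$\sum_lF_{jl}(\kappa-F_{jl})=\kappa-[FF^\top]_{jj}=0.$$
So row $j$ has entries only in $\{0,\kappa\}$. The transposed argument gives the same conclusion for column $k$. This reasoning applies to every entry equal to $\kappa$.

Since $\beta>0$, every other column shares a nonzero row with column $k$, and therefore also contains an entry $\kappa$. Hence $\Gamma=F/\kappa$ is a zero-one matrix with $\Gamma^\top\Gamma=\Gamma\Gamma^\top=qI+J$. Its column sums equal $q+1$, so $q$ is an integer, and $q\ge2$ because $K\ge4$.

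**Part (iii).** At $\rho_K$, the plane corresponds in (5) to
$$O_0=\Gamma/\sqrt q-\epsilon_0J,\qquad\epsilon_0=(1-\rho_K)/(K\rho_K)<\epsilon.$$
We break its ties by a small rotation.

Choose two lines meeting at a point $o$. Call their other points $p_1,\dots,p_q$ and $p'_1,\dots,p'_q$. The $q^2$ lines missing $o$ are the lines $l_{ij}$ through $p_i$ and $p'_j$. Let $C=qI_q-J_q$, whose entries are nonzero and whose row and column sums vanish. Define a $K\times K$ matrix $X$ by
$$X_{p_i,l_{ij}}=C_{ij},\qquad X_{p'_j,l_{ij}}=-C_{ij},$$
with all other entries zero. Then $X$ also has zero row and column sums.

The matrix $H=X\Gamma^\top-\Gamma X^\top$ is skew-symmetric and satisfies $H\mathbf 1=0$. For points $p,p'$ on a line $l$, we have $H_{pp'}=X_{pl}-X_{p'l}$. Summing over $p'\in l$ gives
$$[H\Gamma]_{pl}=(q+1)X_{pl}\qquad(p\in l).$$
The matrix $O_\tau=e^{\tau H}O_0$ is orthogonal and fixes $\mathbf 1$. Its entries are
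$$[O_\tau]_{pl}=\begin{cases}q^{-1/2}-\epsilon_0+\tau(q+1)q^{-1/2}X_{pl}+\mathcal O(\tau^2),&p\in l,\\-\epsilon_0+\mathcal O(\tau),&p\notin l.\end{cases}$$
For small $\tau>0$, all entries exceed $-\epsilon$, and column $l_{ij}$ has its unique maximum at $p_i$ or $p'_j$. These $q^2$ columns use at most $2q$ labels.

**Part (iv).** Let $r$ be the largest prime with $n=r^2+r+1\le K$. The prime number theorem gives $n/K\to1$. For the plane of order $r$, we have $\epsilon_0=(1+o(1))K^{-3/4}$, whereas $\epsilon\ge(1-o(1))K^{-3/4}/(1-\delta)$. Thus $O_\tau\oplus I_{K-n}$ satisfies (5) for large $K$ and small $\tau>0$. Its accuracy is at most $(K-r^2+2r)/K=o(1)$. ∎

### B.2. Proof of Theorem 3.4

For $z_i\ne z_j$ and $t=\min(a_i,a_j)$, inequality (2) gives
$$P_{ii}P_{jj}-P_{ij}\ge t^4-b(1+t)\ge a^4-b(1+a)>0.\tag{6}$$
The middle step uses $4t^3>b$ for $t\ge a$. Lemma 3.3 proves (i).

For (ii), let $q$ be the largest prime with $\sqrt q/(q+1)>a$, so that $q\sim a^{-2}$. Take $K=q^2+q+1$ and $\rho=a<\rho_K$. This is an $(a,1/K)$-annotator, and $1/K\sim a^4$. Theorem 3.5(iii) gives a solution with ${\rm ACC}\le(3q+1)/K\sim3a^2$. ∎

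## C. Proof of Theorem 3.6

**Part (i).** Let $c=a/\sqrt3$. Along the path, $m=\min_n[f_n]_{z_n}$ is continuous and initially at least $a$.

Suppose $m\ge c$. For any $n$ and $l\ne z_n$, choose a sample $n'$ in cluster $l$. Then $c[f_n]_l\le P_{nn'}$, so (2) gives
$$[f_n]_l\le b(1+a_n)/c.\tag{7}$$
If $m=c$ were attained at a sample $n$, we would have
$$a_n^2\le\|f_n\|^2\le c^2+b(1+a_n)/c.$$
Since $(t^2-c^2)/(1+t)$ increases with $t>0$, this implies
$$b\ge\frac{c(a^2-c^2)}{1+a}=\frac{2a^3}{3\sqrt3(1+a)},$$
a contradiction. Hence $m>c$ along the whole path. By (7), each wrong entry is at most $2b/c<4a^2/(3(1+a))$, which is at most $c$ for $a\le3/4$. The outputs remain correct.

**Part (ii).** We construct a path of matrices $O$ for (5), with $K$ large. Partition $[K]$ into $\{1\}$, $S$ and $U$, where $|S|=s=\lceil(2K)^{2/3}\rceil$ and $|U|=u=K-s-1$. For $h\in[0,2]$, define
$$\zeta_h=\frac{\mathbf 1_S}{\sqrt s}-he_1-\frac{\sqrt s-h}{u}\mathbf 1_U,\qquad v_h=\frac{\zeta_h}{\|\zeta_h\|}.$$
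Then $v_h\perp\mathbf 1$ and $\|\zeta_h\|^2=1+h^2+(\sqrt s-h)^2/u$.

Choose a unit vector $w\perp\mathbf 1$ supported on $U$ with $\|w\|_\infty\le(u-1)^{-1/2}$, using equally many positive and negative entries. It is orthogonal to every $v_h$. Starting from $I$, first follow
$$I-(1-\cos\phi)(v_0v_0^\top+ww^\top)+\sin\phi\,(v_0w^\top-wv_0^\top),\qquad0\le\phi\le\pi.$$
Then follow
$$I-2v_hv_h^\top-2ww^\top,$$
increasing $h$ from zero until the $(1,1)$ entry first vanishes. This happens before $h=2$, because that entry is $1-2h^2/\|\zeta_h\|^2$. All these matrices are orthogonal and fix $\mathbf 1$.

The terms involving $w$ have entries $\mathcal O(K^{-5/6})$. Apart from position $(1,1)$, the positive entries of $2v_hv_h^\top$ are bounded as follows:

- by $2/s$ on $S\times S$;
- by $2s/u^2$ on $U\times U$;
- by $2h\sqrt s/((1+h^2)u)\le\sqrt s/u$ between $\{1\}$ and $U$.

Every entry along the path is therefore at least $-(1+o(1))2^{1/3}K^{-2/3}$.

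Take $K=\lceil1/((2+\delta)a^3)\rceil$ and $\rho=a$. This is an $(a,(2+\delta)a^3)$-annotator with $\epsilon\sim(2+\delta)^{1/3}K^{-2/3}$, so the whole path satisfies (5) for small $a$.

At the endpoint, column 1 is positive exactly on $S$. Each column $j\in S$ is a unit vector with diagonal entry at least $1-2/s$, so its unique maximum is at $j$. Cluster 1 thus receives the label of a cluster in $S$. ∎

## D. Proof of Theorem 3.7

We first find an orthogonal $O$ with $\mathbb E\|f-Og\|^2\le D$. Expand the $2K$ coordinate functions of $f$ and $g$ in an orthonormal basis of their span in $L^2(\mu)$. Let $U$ and $V$ be the coefficient matrices, each with $K$ rows. Then $\mathbb E\|f-Og\|^2=\|U-OV\|_{\rm F}^2$ and $VV^\top=\mathbb E\,gg^\top$.

The excess loss $\mathcal E$ is an average Kullback–Leibler divergence between Bernoulli distributions. Pinsker's inequality gives
$$\|U^\top U-V^\top V\|_{\rm F}^2=\mathbb E\big(f(x)^\top f(x')-g(x)^\top g(x')\big)^2\le\mathcal E/2.$$
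For $\sigma=\lambda_{\min}(VV^\top)>0$, Lemma 5.4 of Tu et al. (2016) states that
$$\min_O\|U-OV\|_{\rm F}^2\le\frac{\|U^\top U-V^\top V\|_{\rm F}^2}{2(\sqrt2-1)\sigma}.$$
The right side is at most $\mathcal E/\sigma$.

For the other bound, let $X=(U^\top U)^{1/2}$ and $Y=(V^\top V)^{1/2}$. Polar decomposition gives $\|VU^\top\|_*=\|YX\|_*\ge{\rm tr}(XY)$. Hence
$$\min_O\|U-OV\|_{\rm F}^2={\rm tr}X^2+{\rm tr}Y^2-2\|VU^\top\|_*\le\|X-Y\|_{\rm F}^2.$$
The inequality of Powers and Størmer (1970) states that $\|X-Y\|_{\rm F}^2\le\|X^2-Y^2\|_*$ for positive semidefinite $X,Y$. Since $X^2-Y^2$ has rank at most $2K$, this is at most $\sqrt{K\mathcal E}$.

Fix the minimizing $O$, and call $x$ *good* if $\|f(x)-Og(x)\|<\gamma/6$. By Markov's inequality, the other samples have probability at most $36D/\gamma^2$. All vectors have norm at most one. For good samples, replacing $g$ by $f$ therefore changes norms by less than $\gamma/6$, inner products by less than $\gamma/3$, and products of two squared norms by less than $2\gamma/3$.

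In (i), inequality (6) now gives $f(x)^\top f(x')<\|f(x)\|^2\|f(x')\|^2$ for good samples from different clusters. Every cluster has a good sample, so Lemma 3.3 applies.

In (ii), scores of good pairs change by less than $\gamma/3+\gamma/6$. By Appendix A, the true scores are at most $b$ between clusters and exceed $b+\gamma$ within clusters. ∎

## E. Proof of Theorem 4.1

### E.1. Part (i)

Since $P$ has rank $K$, equation (1) implies that $F$ and $G$ have the same row space. Thus $G=TF$ for an invertible $T$, and $B=T^\top T$. The constraints on $B$ show that the columns of $T$ satisfy $\|t_j\|\le1$, and that $W=T^\top G=BF$ is nonnegative.

Choose one representative per cluster and index them by $k\in[K]$. Put $\kappa=a^2$ and $\beta=2b$. Then
$$P_{kl}=\sum_jF_{jk}W_{jl},\qquad P_{kk}\ge\kappa,\qquad P_{kl}\le\beta\quad(k\ne l).$$
Let $r_{jk}=W_{jk}/P_{kk}$, $\theta=2\beta/\kappa$ and $\lambda=4\beta/\kappa^2<1/3$. Call a position $(j,k)$ *heavy* if $r_{jk}\ge1/2$, and *large* if $F_{jk}>\theta$. We use three facts.

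**(a)** *If $(j,k)$ is large, no other position in row $j$ is heavy.* Otherwise $P_{kl}>\theta\kappa/2=\beta$ for some $l\ne k$.

**(b)** *In each column, the sum of $F_{jk}r_{jk}$ over heavy positions is at least $1/2$.* The sum over all positions is one, and the other positions contribute at most $1/2$.

**(c)** *In each row, the sum $S_j$ of $r_{jk}$ over heavy positions satisfies $\theta S_j<1/2$.* To see this, let $v=\sum r_{jk}g_k$ and $x=t_j^\top v=\sum r_{jk}^2P_{kk}$, summing over heavy positions. Then $x\ge\kappa S_j/2$, and
$$x^2\le\|v\|^2\le x+\beta S_j^2\le x+\lambda x^2.$$
Hence $x<3/2$ and $\theta S_j\le\lambda x<1/2$.

Say that column $k$ *owns* row $j$ if $(j,k)$ is both heavy and large. By (a), an owned row has exactly one heavy position. Let $\mathcal R$ be the set of columns that own no row, and $\mathcal U$ the set of unowned rows. Different owners have different rows, so $|\mathcal U|\le|\mathcal R|$.

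The heavy positions in columns of $\mathcal R$ are not large and lie in rows of $\mathcal U$. By (b),
$$|\mathcal R|/2\le\sum_{j\in\mathcal U}\theta S_j.$$
In view of (c), this is impossible unless $\mathcal R$ is empty. Each column $k$ therefore owns exactly one row $\pi(k)$, and $\pi$ is a permutation.

The only heavy position in column $k$ is now $(\pi(k),k)$. By (b) and $W_{jk}\le\sqrt{P_{kk}}$,
$$F_{\pi(k),k}\ge\sqrt{P_{kk}}/2\ge a/2.$$
By (a), every other entry of this column is at most $\theta<a^2/6$. The representatives are thus correctly clustered.

Finally, replace one representative by any other sample of its cluster. The other $K-1$ labels do not change, so the new sample receives the same label as the old one. Hence $F$ is correct. ∎

### E.2. Part (ii)

**Construction.** Take $a\le1/3$ and the prime $q$ from Appendix B.2, and put $n=q^2+q+1$. Let $F_0=OA_a$ be the $n\times n$ solution constructed there, where $O$ is orthogonal and $O\mathbf 1=\mathbf 1$.

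Use a set $\mathcal C$ of $n$ core clusters and a set $\mathcal A$ of $L=5n^2$ additional clusters. Let $F^\star$ have the following columns.

- For $l\in\mathcal C$, copies of $(F_0e_l,\mathbf 0)$, belonging to cluster $l$.
- For $k\in\mathcal A$, the columns $e_k$ and $(2n\,e_k+e_j)/(2n+1)$ for all $j\in\mathcal C$, belonging to cluster $k$.

Define
$$T=\begin{bmatrix}O^\top&\frac1{2n}\mathbf 1\mathbf 1^\top\\0&\frac12I_L\end{bmatrix},\qquad G=TF^\star.$$
Both $F^\star$ and $G$ have rank $K=n+L$, and their columns sum to one.

A core sample has $g=(A_ae_l,\mathbf 0)$. A sample in cluster $k\in\mathcal A$ has own probability $1/2$ or $n/(2n+1)$. Its remaining mass lies on $\mathcal C$, where it equals $\mathbf 1/(2n)$ or $(\mathbf 1+O^\top e_j)/(2n+1)$. These entries lie in $[0,1/n]$. Thus $G$ is an $(a,1/n)$-annotator, with $1/n\sim a^4$.

The matrix $B=T^\top T$ has diagonal blocks $I_n$ and $I_L/4+J_L/(4n)$, and all its other entries equal $1/(2n)$. So $(F^\star,B)$ is an admissible solution of (1).

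**Volume Comparison.** By the rank condition, every solution of (1) has $F=QF^\star$ for an invertible $Q$ with $\mathbf 1^\top Q=\mathbf 1^\top$. Its volume is $\det(Q)^2$ times that of $F^\star$. Write $Q_j$ for the columns of $Q$.

Among core columns, choose $Q_{j_0}$ whose negative part $(Q_{j_0})_-=\max(-Q_{j_0},0)$ has the largest $\ell_1$ norm. Put
$$w=(Q_{j_0})_-/(2n),\qquad x=\|w\|_1.$$
For $k\in\mathcal A$, nonnegativity of $F$ gives $Q_k\ge0$ and $2nQ_k+Q_{j_0}\ge0$. Hence $Q_k\ge w$ and $\|Q_k-w\|_1=1-x$. Since these columns are distinct, $x<1$. For $j\in\mathcal C$, the choice of $j_0$ gives $\|Q_j-w\|_1\le1+(4n+1)x$.

Now $Q-w\mathbf 1^\top=(I-w\mathbf 1^\top)Q$ has determinant $(1-x)\det Q$. Hadamard's inequality, together with $\|\cdot\|\le\|\cdot\|_1$, yields
$$|\det Q|\le(1-x)^{L-1}\big(1+(4n+1)x\big)^n\le\exp\big(-(n^2-n-1)x\big).$$
This is less than one if $x>0$. If $x=0$, then $Q$ is column-stochastic, so $|\det Q|\le\prod_j\|Q_j\|\le1$, with equality throughout only for a permutation matrix. Therefore $F^\star$ is the unique maximum-volume solution up to relabeling.

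This conclusion does not depend on how often the core samples are repeated. Taking equally many copies of each, and sufficiently many, gives
$${\rm ACC}\le(3q+1)/n+a^2/2\le4a^2$$
for small $a$. ∎
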